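# Computing the Total Variation of Distributional Signals on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation of a family of label distributions on a graph is the least expected variation of a random signal with those marginals. It is usually replaced by a proxy, because it is difficult to compute. We determine the cost of approximating it on cubic grids of fixed dimension $D\ge2$ with bounded weight ratio. The labels form an arbitrary finite metric space, and each edge pays its weight times the distance between its labels. If $N$ is the number of nodes times the number of labels, a factor $1+\epsilon$ is attained in time $2^{O((\log N/\epsilon)^{D-1})}$ times a polynomial. Under the gap exponential time hypothesis (Gap-ETH), the order of this exponent is optimal for every sufficiently small fixed $\epsilon$. In particular, square grids admit a polynomial-time approximation scheme. For $D\ge3$, the best polynomial-time ratio has order $(\log N)^{(D-2)/(D-1)}$ under Gap-ETH. The same results hold for metric labeling on these grids.

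## I. Introduction

We consider the problem of measuring the smoothness of label distributions on the nodes of a graph. Ji, Lee, Zhao, Tay and Yang [1] define the total variation of such marginals by minimizing the expected variation over all joint distributions. They regard this as the principled notion of smoothness. As it is hard to evaluate, they work with proxies built from edges and spanning trees. It is natural to ask how closely any efficient procedure can approach the quantity itself.

The question is dual to regularized inference, in which one minimizes a data term plus the total variation of a labeling. This is the metric labeling problem of Kleinberg and Tardos [2], and its classical applications are on grids of pixels or voxels [3]. For the discrete metric, both problems can be approximated within a factor $2$ [2]. For an arbitrary metric on $k$ labels, the known factor is $O(\log k)$ [2], [4], [5]. We know of no published polynomial-time algorithm with a constant factor for arbitrary label metrics, even on the unweighted square grid. In the other direction, Chuzhoy and Naor [6] rule out powers of the logarithm below $1/2$ on general graphs, unless NP has quasi-polynomial algorithms.

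In this paper, we give upper bounds and matching conditional lower bounds on grids with bounded weight ratio. The answer depends sharply on the dimension.

- In dimension two, every fixed accuracy is attainable in polynomial time, whatever the label metric.
- In dimension three, every fixed accuracy is attainable in quasi-polynomial time. Nevertheless, under Gap-ETH, the best polynomial-time ratio has order $\sqrt{\log N}$.
- As the dimension grows, the exponent of the logarithm tends to $1$. It follows that, under the exponential time hypothesis (ETH), the factor $O(\log k)$ for metric labeling cannot be lowered to any smaller power of $\log k$.

Section II gives the definitions and a motivating example. Section III states the results and discusses their relation to earlier works, and Section IV concludes. The appendices contain all proofs.

## II. Distributional signals on grids

In this section, we fix the setting and explain the main difficulty.

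### A. Grids, label metrics and total variation

Fix an integer $D\ge2$ and a number $\Lambda\ge1$. A *grid* $G=(V,E)$ has node set $V=\{0,\dots,q-1\}^D$ with $q\ge2$, nearest-neighbor edges, and weights $w_e\in[1,\Lambda]$. Let $(\mathbb S,d)$ be a metric space of $k\ge2$ labels, given by its distance matrix. We write $n=|V|$ and $N=nk$.

All inputs are rational, and "poly" denotes a polynomial in their length. Logarithms have base $2$. Implicit constants depend only on $D$ and $\Lambda$ unless indicated otherwise.

The total variation of a signal $x\in\mathbb S^V$ is
$$\mathcal T_G(x)=\sum_{uv\in E}w_{uv}\,d(x_u,x_v).$$

**Definition 1** (cf. [1]). Let $\mathscr N=\{\mu_v:v\in V\}$ be distributions on $\mathbb S$, and let $\Gamma(\mathscr N)$ be the set of distributions on $\mathbb S^V$ with these marginals. Put
$$\mathcal T_G(\mu)=\mathbb E_{x\sim\mu}\mathcal T_G(x),\qquad \mathcal T_G(\mathscr N)=\min_{\mu\in\Gamma(\mathscr N)}\mathcal T_G(\mu).$$

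The formula in [1] squares the distance. For the discrete metric used there, this makes no difference. In general, Definition 1 is that formula for the metric $\sqrt d$, with edge weights. We return to unrestricted squared metrics in Section III-C.

### B. Step signals and slowly varying signals

To solve a labeling problem recursively, we cut the grid along a wall and enumerate approximate labelings of the wall. With $p$ samples along each side, the relative error is about $1/p$ at each of $\log n$ levels. Exact labels for the samples require $p^{D-1}\log k$ bits. Already for $D=2$, a small total error then leads to quasi-polynomial time. Hence, we need a description with a constant number of bits per sample on average.

**Example 1.** Let the wall be a segment. If the signal changes by about $r$ between samples, each label can be described relative to the previous one, with precision comparable to $r$. The number of bits is governed by the logarithmic growth of balls in $\mathbb S$ near radius $r$. These growth rates add up to $O(\log k)$ over all dyadic radii. A step signal behaves differently. It has the same jump at every spatial scale, and naming the new label may cost $\log k$ bits each time. However, an isolated jump needs to be named only once per wall.

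A general signal mixes both behaviors at many scales. Proposition 1 in Appendix A handles all such mixtures.

## III. Complexity of the total variation

In this section, we state the upper and lower bounds and compare them with the literature.

### A. Approximating the total variation

In the next two results, $\epsilon$ may depend on $N$ and may exceed $1$.

**Theorem 1.** *Given a grid $G$, a finite metric space $\mathbb S$, marginals $\mathscr N$ and $\epsilon>0$, a deterministic algorithm finds $\mu\in\Gamma(\mathscr N)$, supported on at most $N$ signals, with*
$$\mathcal T_G(\mu)\le(1+\epsilon)\,\mathcal T_G(\mathscr N).$$
*Its running time is*
$$2^{O((\log N/\epsilon)^{D-1})}\cdot\mathrm{poly}.\tag{1}$$

The marginals are matched exactly. We deduce Theorem 1 from a result on regularized inference. For costs $c_v:\mathbb S\to\mathbb Q$, write $c(x)=\sum_vc_v(x_v)$.

**Theorem 2.** *Given a grid $G$, a finite metric space $\mathbb S$, costs $c_v$ of arbitrary sign and $\epsilon>0$, a deterministic algorithm with running time (1) finds $\hat x$ such that*
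$$c(\hat x)+\mathcal T_G(\hat x)\le\min_x\big(c(x)+(1+\epsilon)\mathcal T_G(x)\big).$$

Both theorems are proved in Appendix B. For non-negative costs, minimizing $c+\mathcal T_G$ is *metric labeling*, and Theorem 2 gives a $(1+\epsilon)$-approximation.

For $D=2$, the time (1) is $N^{O(1/\epsilon)}\cdot\mathrm{poly}$. For $D\ge3$, it is polynomial when $\epsilon=(\log N)^{(D-2)/(D-1)}$.

### B. Limits of approximation

ETH asserts that, for some $c>0$, satisfiability of 3CNF formulas with $M$ variables and $O(M)$ clauses cannot be decided in time $2^{cM}$ [7]. Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses [8]. We use both for deterministic algorithms.

**Theorem 3.** *Consider $D$-dimensional grids with unit weights and arbitrary finite label metrics. The following hold both for the value $\mathcal T_G(\mathscr N)$ and for metric labeling.*

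*(a) Under Gap-ETH, for each $D\ge2$ there is $c>0$ such that, for every fixed $\epsilon\in(0,c]$, no algorithm attains the factor $1+\epsilon$ in time $2^{c(\log N/\epsilon)^{D-1}}$.*

*(b) Under Gap-ETH, for $D\ge3$, no polynomial-time algorithm attains a factor $o\big((\log N)^{(D-2)/(D-1)}\big)$.*

*(c) Under ETH, for $D\ge3$ and $\delta>0$, no polynomial-time algorithm attains the factor $(\log N)^{(D-2)/(D-1)-\delta}$.*

The proof is in Appendix C. Since $k\le N$, taking $D$ large in (c) gives the following.

**Corollary 1.** *Under ETH, for every $\delta>0$, metric labeling has no polynomial-time $(\log k)^{1-\delta}$-approximation, even on unweighted grids of a fixed dimension depending on $\delta$.*

### C. Further discussions

Theorem 3 limits all efficient proxies at once. Under ETH, no polynomial-time computable quantity is within constant factors of $\mathcal T_G(\mathscr N)$ for all label metrics on three-dimensional grids.

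The triangle inequality for the edge cost is essential for Theorems 1 and 2. If edges pay $d^2$ for an arbitrary metric $d$, then approximation within $n^{1/D-\delta}$ is NP-hard for every $D\ge2$ and $\delta>0$. We verify this at the end of Appendix C.

*Related works.* Planar metrics embed randomly, with expected distortion $1+\epsilon$, into graphs of small treewidth [9], and Le [10] obtains treewidth $O(\log n/\epsilon)$. Enumerating labels on such a decomposition takes time $k^{O(\log n/\epsilon)}$, a polynomial bound only when $k$ is bounded. The planar scheme of [11] maximizes a non-negative score, which gives no multiplicative guarantee for a minimum energy. On general graphs, a logarithmic integrality gap [12] and the reduction of [13] give logarithmic hardness from Unique Games. That reduction does not produce grids.

Our algorithm uses Arora's randomly shifted dissection [14] and the telescoping of ball growth from [4]. The new step is Proposition 1, which bounds the error of short descriptions over all spatial scales together. The passage from Theorem 2 to Theorem 1 follows Carr and Vempala [15]; see [16] for its counterpart in multi-marginal transport.

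The lower bound starts from the known idea of laying out $M$ constraints in a grid of side $O(M^{1/(D-1)})$ [17], [18]. We superimpose copies of the layout at many scales, so that their penalties add while their base cost is shared. A similar accumulation over scales occurs in tree embeddings of grids [19]. The marginals are made explicit by permuting colors, as in zero-knowledge proofs [20].

## IV. Conclusion

On cubic grids of fixed dimension and bounded weight ratio, the total variation of distributional signals can be approximated within $1+\epsilon$ in time (1) for every finite label metric. Under Gap-ETH, the exponent has the right order for small fixed $\epsilon$, and a polynomial-time approximation scheme exists in dimension two but in no higher dimension. Our argument uses the same lines at all scales, and it does not cover arbitrary weighted planar graphs.

## Appendix A. Short descriptions of signals on walls

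Let $m=D-1$, let $2^J$ be the least power of two that is at least $q$, and put $W=\{-2^{J+1},\dots,2^{J+1}\}$. Draw a shift $a$ uniformly from $\{-2^J+1,\dots,0\}^m$. For $\ell\in\{1,2,4,\dots,2^J\}$, let $\mathcal F_\ell$ be the partition of $a+\{0,\dots,2^{J+1}-1\}^m$ into cubes of side $\ell$.

A *codebook* $\mathcal C_\ell$ is a set of maps $\{0,\dots,\ell-1\}^m\to\mathbb S$, which we translate to each $F\in\mathcal F_\ell$. For $f:W^m\to\mathbb S$, let $T$ be its total variation with unit weights, and put
$$\operatorname{err}(F)=\min_{\tau\in\mathcal C_\ell}\sum_{v\in F}d(f(v),\tau(v)).$$

**Proposition 1.** *Let $p$ be a power of two with $1\le p\le N$. In time $2^{O(p^m)}\cdot\mathrm{poly}$, one can list codebooks, with $\mathcal C_1=\mathbb S$, such that every $f$ satisfies*
$$\mathbb E_a\sum_\ell\frac1\ell\sum_{F\in\mathcal F_\ell}\operatorname{err}(F)=O\Big(\frac{\log N}{p}\Big)\,T.\tag{2}$$

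We describe $f|_F$ approximately by a message of $O(p^m+\log N)$ bits, which can be decoded in polynomial time without knowing $f$. The codebook consists of all possible decoded maps and all constant maps. We may therefore assume $T>0$.

### A. Label scales and runs

Let $r_{\max}$ be the power of two in $(T,2T]$, and put $r_{\min}=2^{-3\lceil\log N\rceil}r_{\max}$. Let $\mathcal R$ be the set of powers of two from $r_{\min}$ to $r_{\max}$. The number $T$ is within a factor $O(n)$ of one of the $k^2$ label distances, so $O(\log N)$ bits specify $\mathcal R$.

Put $\kappa=18m$, and fix a power of two $A\ge2\kappa+7$. Writing $B$ for closed balls in $\mathbb S$, define
$$H(\sigma,r)=1+\log\frac{|B(\sigma,Ar)|}{|B(\sigma,r)|}.$$
Telescoping gives, for every label $\sigma$,
$$\sum_{r\in\mathcal R}H(\sigma,r)\le h:=|\mathcal R|+\log A\cdot\log k=O(\log N).\tag{3}$$

**Lemma 1.** *For each $r$, there is a map $\pi_r:\mathbb S\to\mathbb S$ with $d(\sigma,\pi_r\sigma)\le4r$ and the following property. If the decoder knows $r$ and a label $y$ with $d(y,\sigma)\le\kappa r$, then $\pi_r\sigma$ can be sent by a prefix code whose word has length at most $H(\sigma',r)$ for every $\sigma'\in B(\sigma,r)$. The maps and codes are computable in polynomial time.*

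*Proof.* Scan the balls $B(z,2r)$ in order of non-increasing size, and keep a ball if it is disjoint from those already kept. Each $B(\sigma,2r)$ meets a kept ball that is at least as large. Let $\pi_r\sigma$ be the center of such a ball.

The kept centers within $(\kappa+4)r$ of $y$ have disjoint balls inside $B(y,(\kappa+6)r)$. By Kraft's inequality, these centers $z$ admit a prefix code with lengths
$$\left\lceil\log\frac{|B(y,(\kappa+6)r)|}{|B(z,2r)|}\right\rceil.$$
For $z=\pi_r\sigma$, the numerator is at most $|B(\sigma',Ar)|$. The denominator is at least $|B(\sigma,2r)|\ge|B(\sigma',r)|$. ∎

**Lemma 2.** *Each axis-parallel line of $W^m$ has nested partitions into intervals, one for each $r\in\mathcal R$, with the following properties. The partition at $r_{\max}$ is trivial. On an interval $I$ of scale $r(I)=r$, any two values of $f$ are at distance less than $r$. Moreover, with $H(I)=H(f(\min I),r(I))$,*
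$$\sum_{I\text{ non-initial}}r(I)H(I)\le hT.\tag{4}$$
*The sum is over all lines and scales, and an interval is initial if it contains the first point of its line.*

*Proof.* On each line, let $\phi(t)$ be the variation of $f$ up to $t$. Draw $U$ uniformly from $[0,r_{\max})$. For $r<r_{\max}$, partition the line according to $\lfloor(\phi(t)+U)/r\rfloor$. A point $t$ other than the first starts an interval with probability at most $d(f(t-1),f(t))/r$. By (3), the left side of (4) has expectation at most $hT$, so some $U$ works. ∎

We call these intervals *runs*. They are fixed independently of the shift $a$.

### B. Sampling

For cubes of side $\ell$, put $s_0=\max(1,\ell/p)$ and call the points of $a+s_0\mathbb Z^m$ *samples*. Let $v^*$ be the sample obtained by rounding each coordinate of $v$ down. We shall define $\tau$ on the samples and set $\tau(v)=\tau(v^*)$.

The offset $v-v^*$ is uniform on $\{0,\dots,s_0-1\}^m$. For a fixed offset $z$, join $v-z$ to $v$ one coordinate at a time. Each edge lies on at most $s_0-1$ of these paths, so
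$$\mathbb E_a\sum_{F\in\mathcal F_\ell}\sum_{v\in F}d(f(v),f(v^*))\le(s_0-1)T\le\ell T/p.$$
This contributes at most $(J+1)T/p$ to (2). It remains to choose messages so that
$$Z=\sum_\ell\frac{s_0^m}{\ell}\sum_{F\in\mathcal F_\ell}\ \sum_{\text{samples }v\in F}d(f(v),\tau(v))$$
has expectation $O(hT/p)$.

### C. Proof of Proposition 1 for $m=1$

For a run $I$, put
$$\theta_\ell(I)=\frac{\ell H(I)}{p|I|}.$$
Call $I$ *narrow* at side $\ell$ if it is non-initial and $\theta_\ell(I)>1$.

For $F\in\mathcal F_\ell$, let $\mathcal J_F$ be the set of runs that meet $F$, contain neither endpoint of $F$, and are not narrow. These runs lie inside $F$ and are non-initial. Let $\delta_F$ be the least $\delta\in\mathcal R$ such that
$$\sum_{I\in\mathcal J_F,\ r(I)>\delta}H(I)\le4p.$$

*The message.* Select the top run. Recursively, select a run if its parent is selected, it contains a sample of $F$, its scale exceeds $\delta_F$, and it is not narrow. A selected run $I$ receives the label $\pi_{r(I)}f(\min I)$.

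The label of the top run is sent in full. For any other selected run, the parent's label is within $10r(I)$ of $f(\min I)$, so Lemma 1 applies. For runs containing an endpoint of $F$, take $\sigma'$ to be the value of $f$ at that endpoint. By (3), these runs cost at most $2h$ bits in total. The remaining selected runs cost at most $4p$ bits.

As $H\ge1$, at most $2h+4p$ runs are selected. A string of parentheses, with one extra symbol for each of the at most $p$ samples, describes their nesting and their samples. The whole message has $O(p+\log N)$ bits.

*The error.* Give each sample $v$ the label of the deepest selected run containing it. If this run has scale $r$, the error is at most $5r$. Either $r\le2\delta_F$, or the run of scale $r/2$ through $v$ is narrow. Thus
$$d(f(v),\tau(v))\le10\delta_F+10\sum_{\text{narrow }I\ni v}r(I).\tag{5}$$

The expected number of samples in $I$ is at most $|I|/s_0$. Hence the second term of (5) contributes to $\mathbb EZ$ at most
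$$10\sum_{I\text{ non-initial}}r(I)\sum_{\ell:\,\theta_\ell(I)>1}\frac{|I|}{\ell}\le\frac{20}{p}\sum_{I\text{ non-initial}}r(I)H(I)\le\frac{20hT}{p}.$$

The first term contributes $10\sum_{\ell,F}\delta_F$. Suppose $\delta_F>r_{\min}$. By minimality, the runs of $\mathcal J_F$ of scale at least $\delta_F$ have total $H$ greater than $4p$.

The runs of one scale $r$ are disjoint subsets of $F$. Therefore, those with $\theta_\ell(I)\le\delta_F/r$ have total $H$ at most $p\delta_F/r$. Summed over $r\ge\delta_F$, this is at most $2p$. The other runs have total $H$ at least $2p$, and each satisfies $\delta_F<r(I)\theta_\ell(I)$. In all cases, we obtain
$$\delta_F\le r_{\min}+\frac1{2p}\sum_{I\in\mathcal J_F}r(I)H(I)\theta_\ell(I).$$

For each $\ell$, a run belongs to at most one $\mathcal J_F$, and only if $\theta_\ell(I)\le1$. These values of $\theta_\ell(I)$ form a geometric sequence with sum at most $2$. By (4),
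$$\sum_{\ell,F}\delta_F\le O(qr_{\min})+hT/p=O(hT/p).\qquad∎$$

### D. Proof of Proposition 1 for $m\ge2$

Enlarge $F$ by one layer in each positive direction, and encode all samples of the enlarged cube $\bar F$. There are at most $(p+1)^m$ of them. The labels of the $2^m$ corners are sent exactly.

For any other sample $v$, let its *step* $s$ be the largest power of two dividing all coordinates of $v-a$. Then $s_0\le s<\ell$. Let $i$ be the first axis for which $(v-a)_i/s$ is odd. The two samples $v\pm se_i$ lie in $\bar F$. Each has either a larger step, or the same step and fewer odd coordinates. We can therefore encode both before $v$. Put
$$\nu_{i,s}(v)=\min_\pm d\big(f(v),f(v\pm se_i)\big),$$
and let the *parent* $u$ of $v$ be a point attaining this minimum.

*The message.* Send a threshold $\delta\in p\mathcal R$, and give $v$ the tolerance
$$\eta(v)=\delta\,2^{-\lceil\frac12\log(s/s_0)\rceil}\in[\delta/p,\delta].$$
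One bit identifies the parent. Next, send in unary the number of scales $r\in\mathcal R$ with $\eta(v)\le r\le\nu_{i,s}(v)$. If there are none, then $\nu_{i,s}(v)<\eta(v)$, and we put $\tau(v)=\tau(u)$. Otherwise, send $\pi_rf(v)$ for these scales in decreasing order, and let $\tau(v)$ be the last label sent.

In either case, the error at $v$ is at most the error at $u$ plus $4\eta(v)$. Along a chain of parents, the tolerance does not increase, and each value occurs at most $2m$ times. Hence
$$d(f(v),\tau(v))\le16m\,\eta(v)\le16m\,\delta.\tag{6}$$

It follows that, at the first transmitted scale $r$, the known label $\tau(u)$ is within $(2+16m)r\le\kappa r$ of $f(v)$. At each later scale, the preceding label is within $8r$. Thus Lemma 1 applies throughout.

Let $I_{i,r}(v)$ be the run of scale $r$ through $v$ in direction $i$. The message has $O(p^m+\log N+b_F(\delta))$ bits, where
$$b_F(\delta)=\sum_v\ \sum_{\eta(v)\le r\le\nu_{i,s}(v)}H(I_{i,r}(v)).$$
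Choose the least $\delta=\delta_F\in p\mathcal R$ with $b_F(\delta)\le p^m$. It exists because $b_F(pr_{\max})=0$.

*The error.* Whenever $v\pm se_i\in W^m$, define
$$g_{i,s}(v)=\sum_{r\in\mathcal R,\ r\le\nu_{i,s}(v)}r\,H(I_{i,r}(v)).$$
This quantity does not depend on $a$. A run $I$ in this sum contains neither $v-se_i$ nor $v+se_i$. It is therefore non-initial, and $|I|<2s$. With $s$ ranging over powers of two, (4) gives
$$\sum_{i,s,v}\frac{g_{i,s}(v)}s\le\sum_{I\text{ non-initial}}r(I)H(I)\sum_{s>|I|/2}\frac{|I|}s\le4hT.\tag{7}$$

If $\delta_F>pr_{\min}$, then $b_F(\delta_F/2)>p^m$. Every term of that sum has $\delta_F\le4r\sqrt{s/s_0}\le4r\sqrt{ps/\ell}$. Consequently,
$$\delta_F\le pr_{\min}+\frac4{p^m}\sum_v\sqrt{ps/\ell}\;g_{i,s}(v),$$
where $v$ ranges over the non-corner samples of $\bar F$.

A fixed point has step $s$ with probability at most $s^{-m}$. It lies in at most $2^m$ enlarged cubes of each side $\ell$, and it is a sample only if $\ell\le ps$. By (6),
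$$\mathbb EZ\le16m\,\mathbb E\sum_{\ell,F}\ell^{m-1}\delta_F\le O(q^mpr_{\min})+O(1)\sum_{i,s,v}\frac{g_{i,s}(v)}{(ps)^m}\sum_{\ell\le ps}\ell^{m-1}\sqrt{ps/\ell}.$$
The first term is $O(T/p)$. Since $m\ge2$, the innermost sum is $O((ps)^{m-1})$. By (7), $\mathbb EZ=O(hT/p)$. ∎

## Appendix B. Proofs of the upper bounds

*Proof of Theorem 2.* Let $p\ge1$ be the least power of two that is at least $C\log N/\epsilon$, for a sufficiently large constant $C$. If $p>N$, enumerate all $k^n\le2^p$ signals. Otherwise, construct the codebooks of Proposition 1.

Fix $a\in\{-2^J+1,\dots,0\}^D$. The root cell $a+\{0,\dots,2^{J+1}-1\}^D$ contains $V$. Divide it recursively into $2^D$ equal cells, down to single points.

A cell of side $\ell\le2^J$ has two *walls* in each direction $i$: its first layer, and the layer immediately after it. If an edge $(v-e_i,v)$ has exactly one end in the cell, then $v$ lies on one of these two walls.

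A *scheme* consists of a signal $x$ and, for each non-root cell and each of its walls, a codeword from the codebook of that side. Sibling cells must use the same codeword on a common wall.

Consider an edge $uv$ with $u=v-e_i$. List the cells containing $u$ but not $v$ in increasing order of size, followed by those containing $v$ but not $u$ in decreasing order. The two largest cells are siblings. Evaluating the relevant codewords at $v$ gives a chain of labels
$$x_u,\ \tau^u_1,\ \tau^u_2,\ \tau^u_4,\dots,\tau^u_\ell=\tau^v_\ell,\dots,\tau^v_2,\ \tau^v_1,\ x_v.\tag{8}$$
The *price* of the scheme is $c(x)$ plus the sum over edges of $w_{uv}$ times the length of (8). By the triangle inequality, the price is at least $c(x)+\mathcal T_G(x)$.

Each term of the price involves only a cell and its parent, or a one-point cell and its node. A cheapest scheme is therefore found by dynamic programming. The table of a cell is indexed by its $2D$ codewords, and a transition enumerates the codewords of its children. We try all shifts and output the signal of the cheapest scheme. The time is $2^{O(p^m)}\cdot\mathrm{poly}$, which is (1).

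Now fix any signal $x$. Extend it to $W^D$ by repeated reflection in each coordinate. Each edge is copied $O(1)$ times and $w_e\ge1$, so the extension has unweighted variation $O(\mathcal T_G(x))$.

On every wall, choose the codeword closest to this extension. As $\mathcal C_1=\mathbb S$, we have $\tau_1^u=\tau_1^v=x_v$ in (8). By the triangle inequality, the resulting scheme has price at most
$$c(x)+\mathcal T_G(x)+4\Lambda\sum_{\text{walls }F}\operatorname{err}(F).$$

Let $a$ be uniform. The hyperplane $v_i=t$ contains walls of side $\ell$ only if $a_i\equiv t\pmod\ell$. This has probability $1/\ell$, independently of the other coordinates of $a$. Applying Proposition 1 to each hyperplane and summing, we get
$$\mathbb E_a\sum_{\text{walls }F}\operatorname{err}(F)=O\Big(\frac{\log N}p\Big)\mathcal T_G(x).$$
For large $C$, some shift thus admits a scheme of price at most $c(x)+(1+\epsilon)\mathcal T_G(x)$. ∎

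*Proof of Theorem 1.* If all marginals coincide, use a distribution on constant signals. Otherwise, $\mathcal T_G(\mathscr N)$ is the positive optimum of a rational linear program with $N$ equality constraints. It lies in $[2^{-P},2^P]$ for some polynomially bounded $P$.

For $y\in\mathbb Q^{V\times\mathbb S}$, write $y(x)=\sum_vy_v(x_v)$. Given $\theta>0$, run the ellipsoid method [21] on the system
$$\sum_{v,\sigma}\mu_v(\sigma)y_v(\sigma)\ge\theta,\qquad y(x)\le\mathcal T_G(x)\ \text{ for all }x.$$
At a query $y$, check the first inequality. If it holds, apply Theorem 2 with costs $-y$ and factor $\rho=1+\epsilon/2$. If the output $\hat x$ violates its inequality, return that inequality. Otherwise, stop. There are two outcomes.

1. We stop. Then $y(x)\le\rho\mathcal T_G(x)$ for every $x$. Averaging over an optimal joint distribution gives $\theta\le\rho\mathcal T_G(\mathscr N)$.
2. After polynomially many queries, the method certifies that the returned inequalities are infeasible. By duality, some $\mu\in\Gamma(\mathscr N)$ supported on the returned signals has $\mathcal T_G(\mu)<\theta$. Linear programming finds a basic such solution, with at most $N$ signals in its support.

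Outcome 1 occurs at $\theta=2^{-P}$, and outcome 2 occurs at $\theta=2\rho\,2^P$. Bisection finds $\theta_1$ with outcome 1 and $\theta_2\le(1+\epsilon)\theta_1/\rho$ with outcome 2. The distribution obtained at $\theta_2$ has the required properties. ∎

## Appendix C. Proof of the lower bounds

We start from *gap coloring*. The input is a graph $X$ with $M$ vertices and maximum degree at most $\Delta$. Either $X$ is 3-colorable, or every 3-coloring leaves at least $\gamma M$ edges monochromatic, and the task is to decide which.

Gap satisfiability reduces to this problem with linear size, by local gadgets and expander replacement [22], [23]. Hence, for suitable positive constants $\Delta,\gamma,c_0$, Gap-ETH excludes time $2^{c_0M}$. With the PCP theorem of quasi-linear size [24], ETH excludes time $2^{M/\log^{c_1}M}$ for some constant $c_1$. Constants below may depend on these parameters.

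A *marked graph* has each edge marked $=$ or $\ne$. Let $\operatorname{viol}(K)$ be the least number of marks violated by a 3-coloring of $K$. We regard all edges of $X$ as marked $\ne$.

**Lemma 3.** *In polynomial time, one can construct a marked subgraph $K$ of the grid $\{0,\dots,b-1\}^D$, with $b=O(M^{1/(D-1)})$, such that $\operatorname{viol}(K)\ge\operatorname{viol}(X)/(2\Delta)$, and $\operatorname{viol}(K)=0$ if $X$ is 3-colorable.*

*Proof.* We use two known facts.

- Any permutation of tokens on a mesh of fixed dimension and side $b_0$ can be performed in $O(b_0)$ rounds of disjoint adjacent swaps, computable in polynomial time [25].
- There is a fixed planar *crossover* graph with four terminals on its outer face. A coloring of the terminals extends to a proper 3-coloring exactly when opposite terminals agree [26].

The crossover is a minor of a fixed square grid, with its terminals containing the corners in order. Marking contracted edges $=$ and graph edges $\ne$ realizes it as a marked subgraph of that square.

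Place the vertices of $X$ as tokens on a $(D-1)$-dimensional mesh of side $b_0=\lceil M^{1/(D-1)}\rceil$, adding isolated vertices as needed. Split the edges of $X$ into at most $2\Delta$ matchings. For each matching, route its pairs to consecutive positions on a Hamiltonian path of the mesh, and then add a round that tests these pairs. Insert an idle round after every round.

Dilate the mesh by a constant and use the last coordinate as time. A token that stays in place during a round becomes a straight path marked $=$. A swap becomes a crossover in the square spanned by the mesh edge and the time interval. A test joins the two token paths by a path with one mark $\ne$ and all other marks $=$. This defines $K$, and $b=O(b_0)$.

A proper coloring of $X$ extends to $K$ without violations. Conversely, given a coloring of $K$, color each token by its starting point. Each violated edge lies in a path or crossover involving at most two tokens. Every edge of $X$ that avoids all such tokens is properly colored. ∎

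The next lemma gains a factor equal to the number of scales.

**Lemma 4.** *Let $K$ be a marked subgraph of $\{0,\dots,b-1\}^D$, and let $L\ge1$ be an integer. In time $(b2^L)^{O(1)}$, one can construct a unit-weight grid $G$ of side $10b2^L$, a metric on $k\le6^Ln$ labels, and marginals $\mathscr N$ with the following properties. If $\operatorname{viol}(K)=0$, then $\mathcal T_G(\mathscr N)=|E|$. Moreover, every signal with $x_v\in\operatorname{supp}\mu_v$ for all $v$ satisfies*
$$\mathcal T_G(x)\ge|E|\Big(1+\frac{L\operatorname{viol}(K)}{4D(10b)^D}\Big).\tag{9}$$

*Proof.* We may assume that $K$ has no isolated vertices. For each $\ell\in\{2,4,\dots,2^L\}$, tile $\{0,\dots,b2^L/\ell-1\}^D$ by cubes of side $b$ and put a copy of $K$ in each. Let $K_\ell$ be the disjoint union of these $(2^L/\ell)^D$ copies.

At scale $\ell$, associate with $y\in\mathbb Z^D$ the block $\ell y+\{0,\dots,\ell-1\}^D$. The *body* of a vertex $z$ of $K_\ell$ is the union of the blocks with indices
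$$10z+t(z'-z),\qquad t=0,\dots,5,\quad zz'\in E(K_\ell).$$
For a body $\beta$ of scale $\ell$, define
$$\alpha_\beta(v)=\max\big(0,\ \ell-\operatorname{dist}_\infty(v,\beta)\big).$$
Say that $\beta$ is *present* at $v$ if $\alpha_\beta(v)>0$.

If two bodies of one scale are present at $v$, they have block indices within $\ell_\infty$-distance $2$. Their centers are spaced by $10$ and their arms have length $5$, so two arms must point at each other. The two vertices are then adjacent in $K_\ell$. As $K_\ell$ has no triangles, at most two bodies of each scale are present at $v$.

*Labels and marginals.* At a node $v$, choose a color $\chi_\beta\in\{1,2,3\}$ for every present body. If two present bodies have the same scale, require their colors to respect the mark between them. Represent this choice by the vector
$$\Big(v,\ \big(\alpha_\beta(v)\,\mathbf 1[\chi_\beta=j]\big)_{\beta,\ j\in\{1,2,3\}}\Big),$$
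with zero entries for absent bodies. There are at most $6^L$ such vectors at $v$, and we let $\mu_v$ be uniform on them. The label space consists of all these vectors, with the $\ell_\infty$ metric.

*The satisfiable case.* Take a coloring of $K$ without violations and use it in all copies. Apply a uniformly random permutation of the three colors at each scale, independently across scales. Permutations act transitively on single colors, on equal pairs and on unequal pairs. The label at $v$ therefore has distribution $\mu_v$.

Each $\alpha_\beta$ is 1-Lipschitz, and each body has the same color wherever it is present. Hence every edge has length exactly $1$. The position coordinates force length at least $1$ for every joint distribution, so $\mathcal T_G(\mathscr N)=|E|$.

*The lower bound.* Let $x_v\in\operatorname{supp}\mu_v$ for all $v$. Call an edge of $G$ *broken at scale $\ell$* if both ends lie in a body of that scale and give it different colors. Such an edge has length at least $\ell$. The scales are distinct powers of two, all at least $2$, so every edge satisfies
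$$d(x_u,x_v)\ge1+\frac14\sum_{\ell:\ uv\text{ broken at scale }\ell}\ell.\tag{10}$$

Fix $\ell$ and an offset $o\in\{0,\dots,\ell-1\}^D$. Color each vertex $z$ of $K_\ell$ by the color of its body at the node $10\ell z+o$.

For an edge $zz'$ of $K_\ell$, consider the straight segment from $10\ell z+o$ to $10\ell z'+o$. Its first half lies in the body of $z$, and its second half lies in the body of $z'$. At the midpoint, both bodies are present and the mark is respected. Thus, if our coloring violates $zz'$, the segment contains an edge broken at scale $\ell$.

For each offset, the segments are edge-disjoint, and at least $(2^L/\ell)^D\operatorname{viol}(K)$ of them correspond to violations. A grid edge occurs on a segment for at most $\ell$ of the $\ell^D$ offsets. The number of edges broken at scale $\ell$ is therefore at least
$$2^{LD}\operatorname{viol}(K)/\ell.\tag{11}$$
By (10) and (11), $\mathcal T_G(x)\ge|E|+L2^{LD}\operatorname{viol}(K)/4$. Since $|E|\le D(10b)^D2^{LD}$, we obtain (9). ∎

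*Proof of Theorem 3.* Apply Lemmas 3 and 4 to an instance of gap coloring, with $L\ge\log M$. Then $\log N=\Theta(L)$, and the construction takes time $2^{O(L)}$. The value $\mathcal T_G(\mathscr N)$ equals $|E|$ in the colorable case. In the other case, it is at least
$$|E|\big(1+c_2L/M^{1/(D-1)}\big)\tag{12}$$
for a constant $c_2>0$.

The same gap holds for metric labeling. Let $c_v$ vanish on $\operatorname{supp}\mu_v$, and elsewhere let it be an integer larger than (12).

For (a), take $L=\lceil2\epsilon M^{1/(D-1)}/c_2\rceil$ with $M$ large. A $(1+\epsilon)$-approximation then decides gap coloring, and the assumed algorithm takes time $2^{O(cM)}$. The construction takes time $2^{O(\epsilon M^{1/(D-1)})}\le2^{O(cM)}$. For small $c$, this contradicts Gap-ETH.

For (b), take $L=\lceil\theta M\rceil$, with $\theta>0$ so small that the construction and the assumed algorithm together take time below $2^{c_0M}$. The ratio in (12) is at least a positive constant times $(\log N)^{(D-2)/(D-1)}$. The algorithm would therefore decide gap coloring for all large $M$.

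For (c), take $L=\lceil M/\log^{c_1+1}M\rceil$. Any polynomial running time in $N$ is eventually below $2^{M/\log^{c_1}M}$. The ratio in (12) is $(\log N)^{(D-2)/(D-1)-o(1)}$, so the assumed algorithm would contradict ETH. ∎

Finally, suppose that edges pay $d^2$, as in Section III-C. The value in Lemma 4 remains $|E|$ when $\operatorname{viol}(K)=0$. Otherwise, (11) with $\ell=2^L$ shows that it is at least $2^{L(D+1)}$. The ratio is at least $2^L/(D(10b)^D)$.

Taking $2^L$ to be a sufficiently large fixed power of $b$, up to rounding, makes this ratio exceed $n^{1/D-\delta}$ while keeping the reduction polynomial. Since 3-coloring of bounded-degree graphs is NP-hard [26], the claim in Section III-C follows.
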